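\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\LP}{\mathrm{LP}}

\title{A Short Proof for the Model-Agnostic Approximation\\ of Proper Constrained Forest Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A \emph{Constrained Forest Problem} (CFP) asks for a cheapest edge set that crosses every cut demanded by a $0$--$1$ function $f$.
Coupette, Montaseri, and Lenzen showed that, for proper $f$ and polynomially bounded positive integer costs, computing a $(2+\eps)$-approximation reduces, up to bookkeeping, to $\BO(\eps^{-1}\log n)$ calls to four subroutines: $(1+\Theta(\eps))$-approximate set-source shortest paths, minimum spanning tree, root-path selection, and evaluation of~$f$.

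We give a shorter, self-contained proof of this theorem by way of a simpler algorithm.
An approximate distance serves only as the time at which a node starts to pay for its incident edges, and the solution is taken from the forest that Kruskal's algorithm builds as edges are paid off.
The approximation guarantee then follows from two counting arguments.
A degree count bounds the cost of the solution however inaccurate the distances are, and an explicit packing of cuts bounds both the optimum and the number of phases.
\end{abstract}

\section{Introduction}

Moat growing is the standard way to approximate network design problems such as Steiner Forest and Point-to-Point Connection.
Introduced by Agrawal, Klein, and Ravi~\cite{AKR} and extended by Goemans and Williamson~\cite{GW} to all \emph{Constrained Forest Problems} (CFPs) with proper forest functions, it achieves a factor of~$2$ with a famously short analysis.
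However, the method handles one merge at a time and relies on exact distances.
In distributed, parallel, and streaming computation, one wants few phases, and the fastest shortest-path routines are approximate~\cite{BFKL,RGHZL}.

Coupette, Montaseri, and Lenzen~\cite{CML} overcame both obstacles with their \emph{shell-decomposition algorithm}.
It is \emph{model-agnostic}: It reduces CFPs to a few basic tasks, each of which can then be solved in the model at hand.
Their solution is assembled from the approximate shortest-path forests of all phases, so their analysis has to relate these forests to one another and to a dual solution defined by the true distances.
We show that the relations between forests can be dispensed with, and that the dual solution can be written down in one line.

\subsection*{Our Contribution in Brief}

We reprove the main theorem of~\cite{CML}. The subroutines and bookkeeping operations are specified in Section~\ref{sec:prelim}.

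\begin{theorem}[Model-Agnostic Complexity of CFPs {\cite[Theorem~1]{CML}}]\label{thm:main}
Let $0<\eps\le 1$, let $G=(V,E)$ be a connected $n$-node graph with polynomially bounded positive integer edge costs, and let $f\colon 2^V\to\{0,1\}$ be proper.
A $(2+\eps)$-approximate solution to the CFP can be computed in $\BO(\eps^{-1}\log n)$ phases, each consisting of $\BO(1)$ bookkeeping operations and $\BO(1)$ calls to
\textup{(1)}~$(1+\eps/4)$-approximate Set-Source Shortest-Path Forest \textup{(aSSSP)},
\textup{(2)}~Minimum Spanning Tree \textup{(MST)},
\textup{(3)}~Root-Path Selection \textup{(RPS)}, and
\textup{(4)}~Forest-Function Evaluation \textup{(FFE)}.
Up to bookkeeping, the complexity is thus $\tO((\mathrm{aSSSP}+\mathrm{MST}+\mathrm{RPS}+\mathrm{FFE})\,\eps^{-1})$.
\end{theorem}

The statement in~\cite{CML} writes the accuracy of aSSSP as $1+\eps$, suppressing a constant: Its proof runs the subroutine with accuracy $1+\eps/4$ or better~\cite[Theorem~3]{CML}, so we assume the same subroutine.
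As in that proof, our guarantee also holds against the linear relaxation.

We know of no proof of the theorem other than that of Coupette et al.\footnote{Our comparison, and all numbered references to~\cite{CML}, refer to the arXiv version of July 2024.}
Table~\ref{tab:compare} shows what becomes of each of its parts.
The only outside fact we use is the elementary threshold property of minimum spanning trees recalled in Section~\ref{sec:prelim}.

\begin{table}[t]
\centering\small
\caption{The parts of the proof in~\cite[Appendix~B]{CML} and their counterparts in this work.}\label{tab:compare}
\begin{tabular}{@{}p{0.15\linewidth}p{0.44\linewidth}p{0.34\linewidth}@{}}
\toprule
Part & Previous Work & This Work\\
\midrule
Invariants & Eight claims; edges are deleted to keep the shortest-path forests nested (Lemma~1) & Two claims; no deletions and no nesting (Lemma~\ref{lem:inv})\\[2pt]
Lower bound & Continuous replay of each phase, merge by merge (Lemma~4) & An explicit list of cuts (Lemma~\ref{lem:pack})\\[2pt]
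Termination & Separate structural argument (Lemma~2) & Read off the lower bound\\[2pt]
Feasibility & All components end inactive (Lemma~3) & The same, by induction (Lemma~\ref{lem:feas})\\[2pt]
Upper bound & Shells of approximate balls containing parts of edges (Lemma~5) & The classic degree count (Lemma~\ref{lem:cost})\\[2pt]
Subroutines & A second algorithm, proved equivalent to the first (Theorem~4) & Called directly by one algorithm\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Structure.}
Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:overview} explains the ideas and their origins, and Section~\ref{sec:discussion} raises two questions.
The algorithm and the complete proof are in Appendix~\ref{apx:alg}, which depends only on Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation.}
Throughout, $G=(V,E)$ is a connected graph whose $n$ nodes have distinct identifiers and whose edges have positive integer costs $c(e)$.
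We write $z^+=\max\{z,0\}$ and $c(F)=\sum_{e\in F}c(e)$.
An edge \emph{leaves} $X\subseteq V$ if exactly one of its endpoints lies in $X$, and $\delta(X)$ is the set of such edges.
The notation $\tO$ hides factors polylogarithmic in~$n$.

\paragraph{Constrained Forest Problems.}
Given $f\colon 2^V\to\{0,1\}$, call $X\subseteq V$ \emph{active} if $f(X)=1$ and \emph{inactive} otherwise.
The function is \emph{proper} if $V$ is inactive, complements of inactive sets are inactive, and disjoint unions of inactive sets are inactive.
For proper $f$, removing an inactive subset does not change the status of a set:
\begin{equation}\label{eq:remove}
Y\subseteq X\ \text{ and }\ f(X\setminus Y)=0\quad\Longrightarrow\quad f(Y)=f(X).
\end{equation}
Indeed, if $Y$ is inactive, then so is $X=Y\cup(X\setminus Y)$.
If $X$ is inactive, then so is $V\setminus Y=(V\setminus X)\cup(X\setminus Y)$, and hence so is~$Y$.

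An edge set is \emph{feasible} if it contains an edge leaving each active set, and the CFP asks for a feasible set of minimum cost.
The optimum is at least
\[
\LP=\min\Big\{\sum_{e\in E}c(e)x_e\ \Big|\ x\ge 0,\ \sum_{e\in\delta(X)}x_e\ge 1\text{ for all active }X\Big\}.
\]
A node $v$ is a \emph{terminal} if $\{v\}$ is active, and $t$ is the number of terminals.
We assume $t>0$, as otherwise the empty set is feasible.

\paragraph{Subroutines.}
We use the four subroutines of~\cite[Appendix~B.2]{CML}.
As there, they run on $G$ with nonnegative integer edge weights $w$ chosen by the caller.
\begin{description}[itemsep=1pt]
\item[aSSSP.] Given sources $\emptyset\ne S\subseteq V$, return a spanning forest rooted at $S$, with each node $v$ knowing its parent and the weight $\ell(v)$ of its path to the root. For \emph{accuracy} $\alpha\ge 1$, each $\ell(v)$ is at most $\alpha$ times the $w$-distance from $S$ to $v$.
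\item[MST.] Return a minimum spanning tree. Every such tree has the \emph{threshold property}: For each $\lambda$, its edges of weight at most $\lambda$ form the same connected components as all edges of weight at most~$\lambda$.
\item[RPS.] Given a rooted forest and marked nodes, return the edges on the paths from the marked nodes to their roots.
\item[FFE.] Given a partition of $V$ into connected sets, evaluate $f$ on each of them.
\end{description}
By \emph{bookkeeping}, we mean arithmetic on values held by a node or by an edge and its endpoints, making a minimum identifier known within each tree of a forest, and testing for termination.
These operations also occur in every phase of~\cite[Appendix~B.2.2]{CML}.

\section{Technical Overview}\label{sec:overview}

\paragraph{What We Inherit.}
From Goemans and Williamson~\cite{GW}, we take the radius $y(v)$ kept at each node, the forest of \emph{tight} edges (those whose cost is covered by the radii of their endpoints), and the degree count that yields the factor~$2$.
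As in~\cite{AKR,CML}, we buy paths only between active parts and never discard them.
Following Lenzen and Patt-Shamir~\cite{LPS} and Coupette et al.~\cite{CML}, we evaluate $f$ only between phases of geometrically increasing length.
We also owe to~\cite{CML} the use of aSSSP under reduced costs in each phase, and the idea of proving the lower bound with true distances, counting only the parts that survive the phase.

\paragraph{What We Change.}
Three changes shorten the proof.
\begin{enumerate}[label=(\Alph*),itemsep=2pt]
\item \emph{Distances as Starting Times.}
We divide a phase into unit \emph{ticks}. Node $v$ waits for $\ell(v)$ ticks and then grows by one unit per tick.
Inaccurate distances merely make some nodes start late.
A growing node is still joined to a source by tight edges, and this is all that the degree count needs.
\item \emph{One Forest for All Phases.}
We buy from a single forest $H$, which Kruskal's algorithm builds from the edges in the order in which they become tight.
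One MST call extends $H$ by a whole phase.
The shortest-path forest that supplied the starting times is thrown away, so the forests of different phases need not agree in any way.
\item \emph{Explicit Cuts.}
If a tree of $H$ with node set $K$ is active after a phase of $r$ ticks, then so are the sets $\{v\in K\mid d(v)\le j\}$ for $0\le j<r/\alpha$, where $d$ is the true distance from the sources.
Over the entire run, an edge $e$ leaves at most $c(e)$ of these sets, so their number is a lower bound on the optimum.
In particular, nothing stays active once $r$ exceeds $\alpha$ times the optimum.
\end{enumerate}
If phase $i$ has $r_i$ ticks and $a_i$ sources, then (A) and (B) bound our cost by $2\sum_i r_ia_i$, while (C) gives $\sum_i r_ia_{i+1}\le\alpha\,\LP$.
Since $r_{i+1}$ is only slightly larger than $r_i$, shifting the index completes the argument.

\section{Discussion}\label{sec:discussion}

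Our proof confines the effect of approximate distances to one inequality, at the end of the proof of Lemma~\ref{lem:pack}.
The state of the algorithm consists of two forests and a few numbers per node, from which the weight of an edge in any subroutine call can be computed on demand.
We do not revisit the model-specific implementations of the subroutines or the lower bounds given in~\cite{CML}.
Two questions remain.
\begin{enumerate}[label=(Q\arabic*),itemsep=2pt]
\item The factor $\eps^{-1}$ in the number of phases is spent on noticing promptly that a set has become inactive, yet we also recompute distances each time.
\textbf{Can the number of aSSSP calls be made independent of $\eps$?}
\item Coupette et al.\ ask for an extension beyond proper functions. Our degree count does not involve $f$, but both feasibility and the lower bound rely on~\eqref{eq:remove}.
\textbf{What can replace~\eqref{eq:remove} for uncrossable functions?}
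\end{enumerate}

\appendix
\section*{Appendix}
Appendix~\ref{apx:alg} proves Theorem~\ref{thm:main}, and Appendix~\ref{apx:related} discusses further related work.

\section{Model-Agnostic Algorithm}\label{apx:alg}

\subsection{Specification}

The algorithm maintains an integer \emph{radius} $y(v)$ for each node, two forests $F\subseteq H$, and a set $S$ of \emph{sources}.
The \emph{reduced cost} of an edge $e=\{u,v\}$ is $(c(e)-y(u)-y(v))^+$, and $e$ is \emph{tight} if this is zero.
A \emph{cluster} is the node set of a connected component of $(V,H)$.

\begin{algorithm}[with accuracy $\alpha\ge1$ and an integer parameter $q\ge 1$]\label{alg:main}
Multiply all costs by~$q^2$.
Set $y\gets 0$, $F\gets\emptyset$, $H\gets\emptyset$, and $r\gets q$, and let $S$ be the set of terminals.
While $S\neq\emptyset$, execute the following \emph{phase}; afterwards, return~$F$.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
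\item\label{st:dist} \emph{Measure.} Compute $\ell$ by aSSSP from $S$ under the reduced costs.
\item\label{st:grow} \emph{Grow.} In each \emph{tick} $j=1,\dots,r$, every node $v$ with $\ell(v)<j$ \emph{grows}, i.e., increases $y(v)$ by one.
Let $\theta(e)$ be the least $j\in\{0,\dots,r\}$ such that $e$ is tight after $j$ ticks, or $r+1$ if there is none.
\item\label{st:merge} \emph{Merge.} Compute an MST for the weights $0$ on $H$ and $1+\theta(e)$ elsewhere. Replace $H$ by the set of tight edges of this tree.
\item\label{st:buy} \emph{Buy.} In each cluster that contains a source, make the source with the smallest identifier the \emph{root}. Add to $F$ the paths in $H$ from all sources to their roots.
\item\label{st:eval} \emph{Evaluate.} Replace $S$ by the set of roots of active clusters, and $r$ by $r+\lfloor r/q\rfloor$.
\end{enumerate}
\end{algorithm}

The ticks are not executed one by one: In the first $j$ ticks, $v$ grows by $(j-\ell(v))^+$, so Step~\ref{st:grow} is local arithmetic.

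\begin{theorem}\label{thm:alg}
For a connected graph with positive integer costs $c$ and a proper function with $t>0$ terminals, Algorithm~\ref{alg:main} stops after $\BO(q\log(2\alpha q\,c(E)))$ phases and returns a feasible forest of cost at most $(2-2/t)(1+3/q)\,\alpha\,\LP$.
\end{theorem}

\subsection{Correctness and Approximation Guarantee}

Scaling does not affect the approximation ratio, so in this subsection, $c$ and $\LP$ refer to the scaled costs.
Let $S_i$, $r_i$, and $c_i$ be the sources, the value of $r$, and the reduced costs after $i$ phases, i.e., at the start of phase $i=0,1,\dots$, and put $a_i=|S_i|$.
By construction, $S_0\supseteq S_1\supseteq\cdots$, and tight edges stay tight.
We first record two invariants.

\begin{lemma}\label{lem:inv}
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The forest $H$ computed in a phase contains the previous one. Before and after each tick of that phase, its tight edges form the same connected components as all tight edges.
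\item Between phases, $S$ consists of exactly one node from each active cluster.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In Step~\ref{st:merge}, the edges of weight $0$ are the previous forest, and for $0\le j\le r$, the edges of weight at most $1+j$ are those that are tight after $j$ ticks. Both claims follow from the threshold property.

(ii) This holds initially. A new cluster is a disjoint union of old ones. If it is active, then so is one of these, so it contains a source and receives a root.
\end{proof}

Next, we bound the optimum from below.

\begin{lemma}\label{lem:pack}
If phases $0,\dots,k$ are executed, then $\sum_{i=0}^{k}r_ia_{i+1}\le\alpha\,\LP$.
\end{lemma}
\begin{proof}
For each phase $i$, we list at least $r_ia_{i+1}/\alpha$ active sets, with repetitions allowed, such that each edge $e$ leaves at most $c_i(e)-c_{i+1}(e)$ of them.
This suffices: Over all phases, $e$ leaves at most $c_0(e)=c(e)$ listed sets, so adding up their constraints shows that at most $\LP$ sets are listed.

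Fix $i$, and let $d(v)$ be the exact $c_i$-distance from $S_i$ to $v$.
For each of the $a_{i+1}$ clusters $K$ that are active at the end of the phase, and each integer $j$ with $0\le j<r_i/\alpha$, list
\[
K_j=\{v\in K\mid d(v)\le j\}.
\]
Each cluster from the start of the phase is connected by edges with $c_i=0$.
Hence $d$ is constant on each of these old clusters, and zero on the active ones, which contain a source.
Thus $K\setminus K_j$ is a disjoint union of inactive old clusters, and $K_j$ is active by~\eqref{eq:remove}.

Now consider $e=\{u,v\}$ with $d(u)\le d(v)$.
If $e$ is tight at the end of the phase, then $u$ and $v$ end up in the same cluster, and $e$ leaves $K_j$ only if $K$ is that cluster and $d(u)\le j<d(v)$.
This happens at most $d(v)-d(u)\le c_i(e)=c_i(e)-c_{i+1}(e)$ times.

Otherwise, $c_i(e)-c_{i+1}(e)$ is the total growth of $u$ and $v$ during the phase, so it is enough that every node $z$ grows at least once for each listed set containing it.
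All these sets come from the same cluster $K$.
If $z\in K_j$, then $\ell(z)\le\alpha\,d(z)\le\alpha j<r_i$, so $z$ grows in tick $\lfloor\alpha j\rfloor+1\le r_i$.
As $\alpha\ge1$, different values of $j$ give different ticks.
\end{proof}

\begin{corollary}\label{cor:stop}
Algorithm~\ref{alg:main} stops after $\BO(q\log(2\alpha\,c(E)/q))$ phases.
\end{corollary}
\begin{proof}
If phase $i$ is not the last, then $a_{i+1}\ge1$, so $r_i\le\alpha\,\LP\le\alpha\,c(E)$ by Lemma~\ref{lem:pack}.
On the other hand, $r_i\ge q(1+\frac1{2q})^i$, because $\lfloor z\rfloor\ge z/2$ for $z\ge1$.
\end{proof}

We turn to the forest that the algorithm returns.

\begin{lemma}\label{lem:feas}
The output $F$ is feasible.
\end{lemma}
\begin{proof}
We show that between phases, every component of $(V,F)$ without a source is inactive.
This holds initially.
Consider a cluster $K$ at the end of phase $i$; as $F\subseteq H$, it is a union of components of $(V,F)$.
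If $K\cap S_i=\emptyset$, these components have not changed.
Otherwise, the component $C$ of the root contains $K\cap S_i$ and all edges just bought in $K$.
The other components in $K$ are therefore old components without a source, hence inactive.
By~\eqref{eq:remove}, $f(C)=f(K)$, so if $C$ is active, its root remains a source.

At the end, there are no sources, so all components are inactive.
A set that no edge of $F$ leaves is a disjoint union of components, and thus inactive.
\end{proof}

\begin{lemma}\label{lem:cost}
The output satisfies $c(F)\le\sum_i r_i(2a_i-2)$, where $i$ ranges over the executed phases.
\end{lemma}
\begin{proof}
Let $F$ and $H$ be the final forests.
Whenever a node grows, let it pay one unit to each incident edge of $F$ that was not tight at the start of the tick.
Every $e\in F$ becomes tight, so it receives at least $c(e)$.
We show that at most $2a_i-2$ units are paid in any tick $j$ of phase~$i$.

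Consider the start of this tick, and call the connected components formed by the tight edges \emph{pieces}.
By Lemma~\ref{lem:inv}(i), each piece is connected by tight edges of the forest $H$.
Hence, after contracting the pieces, the non-tight edges of $F\subseteq H$ form a forest $\widehat F$.
Call a piece \emph{live} if it meets $S_i$.

\emph{Only nodes in live pieces grow.}
Suppose that $\ell(v)\le j-1$, and let $e$ be an edge on the path from $v$ to $S_i$ found in Step~\ref{st:dist}, with parent endpoint $u$.
Then $\ell(u)+c_i(e)\le\ell(v)\le j-1$, so $u$ has already grown by at least $c_i(e)$ in this phase.
Thus the whole path is tight.

\emph{Only live pieces have degree one in $\widehat F$.}
An edge of $\widehat F$ is not yet tight, so it is bought in phase $i$ or later, as part of a path in $F$ with both ends in $S_i$.
If this path enters a piece that is not live, it must exit by a second edge of $\widehat F$.

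By the first claim, the payment is at most the sum of the degrees of the live pieces in $\widehat F$.
If $\widehat F$ has no edges, this is $0\le 2a_i-2$.
Otherwise, the degrees of its $p$ non-isolated pieces sum to at most $2p-2$.
If $b\le a_i$ of these pieces are live, then the other $p-b$ have degree at least two, leaving at most $2b-2\le 2a_i-2$ for the live ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Corollary~\ref{cor:stop} gives the number of phases, since the costs were scaled by $q^2$, and Lemma~\ref{lem:feas} gives feasibility.
Adding up the constraints of the $t$ terminals shows $2\sum_e x_e\ge t$, so $\LP\ge q^2t/2$ and $r_0a_0=qt\le 2\,\LP/q$.
As $r_{i+1}\le(1+1/q)r_i$, Lemma~\ref{lem:pack} yields
\[
\sum_i r_ia_i\;\le\; r_0a_0+\Big(1+\frac1q\Big)\sum_i r_ia_{i+1}\;\le\;\Big(1+\frac3q\Big)\alpha\,\LP.
\]
Finally, $a_i\le t$ implies $2a_i-2\le(2-2/t)a_i$, and the cost bound follows from Lemma~\ref{lem:cost}.
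\end{proof}

\subsection{Model-Agnostic Complexity}

It remains to choose the parameters and count the calls.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with $\alpha=1+\eps/4$ and $q=\lceil 15/\eps\rceil$.
Then $(1+3/q)\alpha\le(1+\eps/5)(1+\eps/4)\le1+\eps/2$, so by Theorem~\ref{thm:alg}, the output costs at most $(1-1/t)(2+\eps)\,\LP$.
For $\eps=1/n$, this is already below $2\,\LP$, so we may assume $\eps\ge1/n$.
Hence there are $\BO(\eps^{-1}\log n)$ phases.
All weights and radii are polynomially bounded integers, because $r$ at most doubles in a phase and, by the proof of Corollary~\ref{cor:stop}, is polynomially bounded before the last one.

Step~\ref{st:dist} is one aSSSP call, Step~\ref{st:merge} is one MST call, and Step~\ref{st:eval} is one FFE call.
Step~\ref{st:grow} is bookkeeping: It adds $(r_i-\ell(v))^+$ to $y(v)$, and for $e=\{u,v\}$, we have $\theta(e)=0$ if $c_i(e)=0$, and otherwise
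\[
\theta(e)=\min\Big\{r_i+1,\ \ \ell(u)+c_i(e),\ \ \ell(v)+c_i(e),\ \ \Big\lceil\frac{\ell(u)+\ell(v)+c_i(e)}{2}\Big\rceil\Big\}.
\]
In Step~\ref{st:buy}, naming the clusters and choosing their roots is bookkeeping as well.
To orient $H$, call aSSSP from the roots with weights $0$ on $H$ and $1$ elsewhere.
Each node of $S_i$ is at distance $0$ from a root, so its returned path has weight $0$ and is therefore its root path in $H$.
One RPS call with $S_i$ marked then selects the edges to be bought.
\end{proof}

\section{Further Related Work}\label{apx:related}

\emph{Primal-Dual Approaches.}\quad
The sets listed in Lemma~\ref{lem:pack} form an integral solution to the dual of the cut relaxation for the scaled costs.
Accounting separately for each difference $c_i-c_{i+1}$ is in the spirit of the local-ratio technique~\cite{BY}.
In the sequential setting, Cole et al.~\cite{CHLP} also trade a small loss in the ratio for speed, implementing the algorithm of~\cite{GW} in near-linear time.

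\emph{Steiner Forest.}\quad
Ahmadi et al.~\cite{AGHJM} obtained a sequential approximation ratio below $2$ for Steiner Forest, which Gupta and Traub~\cite{GT} improved to $1.994$.
The sources joined in Step~\ref{st:buy} are a phase-wise analog of the \emph{actively connected} vertices in these works.
Their algorithms aim at a better ratio in polynomial time, whereas Theorem~\ref{thm:main} concerns few phases, approximate distances, and all proper functions.

\begin{thebibliography}{10}
\small

\bibitem{AKR}
A.~Agrawal, P.~Klein, and R.~Ravi.
When trees collide: An approximation algorithm for the generalized Steiner problem on networks.
\emph{SIAM J. Comput.} 24(3):440--456, 1995.

\bibitem{AGHJM}
A.~Ahmadi, I.~Gholami, M.~Hajiaghayi, P.~Jabbarzade, and M.~Mahdavi.
Breaking a long-standing barrier: $2-\eps$ approximation for Steiner Forest.
In \emph{FOCS}, 2025. arXiv:2504.11398.

\bibitem{BY}
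R.~Bar-Yehuda.
One for the price of two: A unified approach for approximating covering problems.
\emph{Algorithmica} 27(2):131--144, 2000.

\bibitem{BFKL}
R.~Becker, S.~Forster, A.~Karrenbauer, and C.~Lenzen.
Near-optimal approximate shortest paths and transshipment in distributed and streaming models.
\emph{SIAM J. Comput.} 50(3):815--856, 2021.

\bibitem{CHLP}
R.~Cole, R.~Hariharan, M.~Lewenstein, and E.~Porat.
A faster implementation of the Goemans--Williamson clustering algorithm.
In \emph{SODA}, 2001.

\bibitem{CML}
C.~Coupette, A.~Montaseri, and C.~Lenzen.
Model-agnostic approximation of constrained forest problems.
arXiv:2407.14536, July 2024. Conference version in \emph{DISC}, LIPIcs 356, 25:1--25:24, 2025.

\bibitem{GW}
M.~X. Goemans and D.~P. Williamson.
A general approximation technique for constrained forest problems.
\emph{SIAM J. Comput.} 24(2):296--317, 1995.

\bibitem{GT}
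A.~Gupta and V.~Traub.
Steiner Forest: A simplified better-than-2 approximation.
arXiv:2511.18460, 2025.

\bibitem{LPS}
C.~Lenzen and B.~Patt-Shamir.
Improved distributed Steiner forest construction.
In \emph{PODC}, 2014. arXiv:1405.2011.

\bibitem{RGHZL}
V.~Rozho\v{n}, C.~Grunau, B.~Haeupler, G.~Zuzic, and J.~Li.
Undirected $(1+\eps)$-shortest paths via minor-aggregates: Near-optimal deterministic parallel and distributed algorithms.
In \emph{STOC}, 2022.

\end{thebibliography}

\end{document}
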